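# SOME UNIQUENESS AND STABILITY THEOREMS FOR NONLINEAR ATMOSPHERIC SOUNDING WITH LORENTZ LINES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We ask whether the outgoing thermal spectrum of an atmosphere, given on an arbitrarily short interval of wavenumbers, determines the atmosphere. The model has a black surface, no scattering, and finitely many Lorentz lines with known spectroscopy. The line widths do not decrease with depth, and one absorber is present at almost every level. For a given opacity we show that the temperature profile is unique. For a pressure-broadened line whose abundance is bounded below, we also obtain logarithmic stability under an $H^1$ bound. We then let the opacity depend on temperature and treat *every* abundance profile as unknown. Temperature, abundances and surface pressure are still determined, among atmospheres with absolutely continuous temperature in which density does not increase with height and the air temperature differs almost everywhere from that of the surface. This can fail if the Planck function is frozen at the line centre. Convergence results for Tikhonov regularization follow.

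Key words: *ill-posed, uniqueness, remote sensing, radiative transfer, regularization*

## 1 Introduction

Consider the nonlinear integral equation of first kind

$$I(\nu)=B(\nu,T_S)\,e^{-\chi(\nu,P)}+\int_0^P B(\nu,T(p))\,\kappa(\nu,p)\,e^{-\chi(\nu,p)}\,dp, \tag{1.1}$$

where, in suitable units,

$$B(\nu,\theta):=\frac{\nu^3}{e^{\nu/\theta}-1},\qquad \chi(\nu,p):=\int_0^p\kappa(\nu,t)\,dt .$$

It gives the radiance $I$ at wavenumber $\nu$ above a non-scattering atmosphere whose temperature at pressure $p$ is $T(p)$. The surface is black, has temperature $T_S$, and lies at $p=P$. We take the opacity $\kappa$ to be a finite sum of Lorentz lines:

$$\kappa=\sum_{j=1}^N\kappa_j,\qquad \kappa_j(\nu,p):=\frac{a_j(p)}{(\nu-\nu_j)^2+\gamma_j(p)^2}. \tag{1.2}$$

The data are the values of $I$ on an interval $W$.

With $\kappa$ given and $T_S=T(P)$, equation (1.1) has the form that Seidman and Vogel [14, §4] use to illustrate their theory of nonlinear regularization; for computations see [12]. Their convergence theorems assume that the exact equation has only one solution, and this is left unverified for the example (see their footnote 11). It does not follow from smoothness of the kernel. If $\kappa$ were constant, for instance, $I$ would depend only on $T_S$ and on the distribution of $T$ under the measure $e^{-\kappa p}dp$.

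It is also a feature of [14] that the operator is regarded as uncertain. In (1.1) there are good reasons for this, since $\kappa$ depends on the abundances of the absorbing gases and on $T$ itself. Thus there are two questions:

(1.3)

- *(i) given opacity*: does $I|_W$ determine $T$, and with what modulus of continuity?
- *(ii) unknown composition*: does $I|_W$ determine the kernel of (1.1) together with the solution?

Our purpose is to answer these for the model (1.2). Section 2 gives uniqueness for *(i)* and, under *a priori* bounds, a logarithmic estimate. The main result is Theorem 3 of Section 3, which answers *(ii)* affirmatively in the class (3.1): a single function on $W$ determines $N+1$ profiles and the numbers $P,T_S$. The principal restrictions are that density does not increase with height and that $T\ne T_S$ almost everywhere. The lines may be arbitrarily strong, and $T$ need not be monotone or close to a reference profile. Section 4 returns to regularization.

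The sounding problem goes back to King [6], who treated the angular dependence of the radiance as a Laplace transform, and to Kaplan [5], who proposed using its spectral dependence. The classical inversions [4] make (1.1) linear, typically by prescribing $\kappa$ and replacing $B(\nu,T)$ by its value at a fixed wavenumber. Chahine [2] gave numerical evidence of uniqueness for the nonlinear equation. The simultaneous retrieval of Smith, Woolf and Revercomb [15] is linearized and assumes that one abundance profile is known. Other joint retrievals use statistical priors [13] or finitely many parameters [9]. The uniqueness theorem of [7] concerns a different nonlinear transfer problem, with prescribed boundary sources. We know of no earlier global uniqueness theorem for either part of (1.3) with the full Planck function.

The proofs continue $I$ to complex $\nu$, where it has singularities of two kinds. The poles of the Planck function reveal the total transmittance of the atmosphere. The cut produced by one line then gives a Volterra inequality for the difference of two temperatures. Freezing $B$ removes the poles, and Theorem 4 shows that uniqueness can be lost with them.

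Some of the ingredients are borrowed. Arithmetic enters the inverse black body problem [1] through Chen's use of Möbius inversion [3]. There the weight attached to each temperature is independent of $\nu$, whereas in Lemma 3 it depends on $\nu$ in an unknown way. That a *transmission* spectrum carries information on the distribution of an absorber is familiar; see [13], [8]. The multiplier in Lemma 1 is the one used by Newman [11], and the dimension count in Theorem 2 is in the spirit of Mandache [10].

## 2 Uniqueness and Stability for a Given Opacity

We begin with assumptions on the lines:

(2.1)

- *(i)* the centres $\nu_j>0$ are distinct, and $W\subset(0,\infty)$ is a compact interval of positive length containing none of them;
- *(ii)* each $a_j$ is bounded, measurable and non-negative, and $a_1>0$ a.e.;
- *(iii)* each $\gamma_j$ is continuous, non-negative and nondecreasing.

Any observation interval contains such a $W$. Temperature profiles are always measurable, with values in a compact subset of $(0,\infty)$, and $T_S>0$. A prime denotes $\partial/\partial p$. The letters $c,C$ denote positive constants which may change from line to line.

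Set

$$\Sigma_j:=\{\nu_j+it:|t|\le\gamma_j(P)\},\qquad \Omega:=\{\operatorname{Re}\nu>0\}\setminus\bigcup_j\Sigma_j .$$

Then $\Omega$ is connected and (1.1) is holomorphic there. Hence $I|_W$ determines $I$ on $\Omega$. Moreover $I=U(\cdot,0)$, where

$$U'=\kappa\,[U-B(\nu,T(p))],\qquad U(\nu,P)=B(\nu,T_S). \tag{2.2}$$

We first study such equations near $\Sigma_1$. Put

$$\lambda:=-(\nu-\nu_1)^2,\qquad s(p):=\gamma_1(p)^2,\qquad K:=[0,s(P)],$$

so that $\kappa_1=a_1/(s-\lambda)$ and $\Sigma_1$ corresponds to $K$. For $r_0>0$ let $Q$ be the closed rectangle $-r_0\le\operatorname{Re}\lambda\le s(P)+r_0$, $|\operatorname{Im}\lambda|\le r_0$. For $\lambda\in Q\setminus K$ consider an absolutely continuous solution of

$$Y'=\kappa_1\,(Y-g)+h\qquad(0\le p\le P). \tag{2.3}$$

**Lemma 1:** *Assume (2.1). Let $g,h$ be measurable in $(\lambda,p)$, and let $g(\cdot,p)$, $h(\cdot,p)$ and $Y(\cdot,P)$ be holomorphic on $Q$. Suppose that $|g|$, $|Y(\cdot,P)|$ and $\int_0^P\sup_Q|h|\,dp$ are at most $M$. Set*

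$$\Lambda(p):=\frac1{2\pi i}\oint_{\partial Q}Y(\lambda,p)\,d\lambda,\qquad e(r):=\sup\{|Y(\lambda,0)|:\lambda\in Q,\ \operatorname{dist}(\lambda,K)\ge r\}.$$

*Then*

$$|\Lambda(p)|\le C\,[r+e(r)]\qquad(0<r<r_0,\ 0\le p\le P), \tag{2.4}$$

*with $C$ depending only on $M,Q,P$ and $\sup a_1$. Further, $\Lambda$ is absolutely continuous and $\Lambda'=a_1G$ a.e., where*

$$G(p):=g(s(p),p)-\frac1{2\pi i}\oint_{\partial Q}\frac{Y(\lambda,p)}{\lambda-s(p)}\,d\lambda . \tag{2.5}$$

PROOF: Fix $p$ and put $w:=\lambda-s(p)$. Integrating (2.3) from the surface gives

$$Y(\lambda,p)=e^{-\int_p^P\kappa_1}\,Y(\lambda,P)+\int_p^P e^{-\int_p^t\kappa_1}\,(\kappa_1g-h)\,dt .$$

This extends $Y(\cdot,p)$ holomorphically to $Q\setminus[s(p),s(P)]$ and shows that $|Y|\le C$ on $\partial Q$. If $\operatorname{Re}w<0$ and $t\ge p$, monotonicity of $s$ gives

$$\operatorname{Re}\kappa_1(\lambda,t)\ge0,\qquad |\kappa_1(\lambda,t)|\le\frac{|w|}{|\operatorname{Re}w|}\operatorname{Re}\kappa_1(\lambda,t).$$

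Since $\int_p^P(\operatorname{Re}\kappa_1)\exp(-\int_p^t\operatorname{Re}\kappa_1)\,dt\le1$, we obtain

$$|Y(\lambda,p)|\le 3M\,|w|/|\operatorname{Re}w|\qquad(\operatorname{Re}w<0). \tag{2.6}$$

Integrating instead from the top gives, on $Q\setminus K$,

$$Y(\lambda,p)=e^{\int_0^p\kappa_1}\,Y(\lambda,0)+Z(\lambda),\qquad Z(\lambda):=\int_0^pe^{\int_t^p\kappa_1}\,(h-\kappa_1g)\,dt . \tag{2.7}$$

Here $Z$ is holomorphic on $Q\setminus[0,s(p)]$. For $\operatorname{Re}w\ge0$ and $t\le p$ we have $\operatorname{Re}\kappa_1(\lambda,t)\le0$, so the same reasoning yields

$$|Z|\le 2M\,|w|/\operatorname{Re}w\quad(\operatorname{Re}w>0),\qquad |Y-Z|\le|Y(\lambda,0)|\quad(\operatorname{Re}w\ge0,\ \lambda\notin K). \tag{2.8}$$

Now let $\omega:=1+r^2/w^2$ and $Q_\pm:=\{\lambda\in Q:\pm\operatorname{Re}w\ge0,\ |w|\ge r\}$. By Cauchy's theorem,

$$\oint_{\partial Q_-}\omega Y\,d\lambda+\oint_{\partial Q_+}\omega Z\,d\lambda=0 .$$

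This expresses $\oint_{\partial Q}\omega Y\,d\lambda$ as a sum of terms of two kinds.

- There are integrals of $\omega Y$ and $\omega Z$ over the left and right halves, respectively, of the circle $|w|=r$. On that circle $|\omega|=2|\operatorname{Re}w|/r$. By (2.6) and (2.8) these integrals contribute at most $12\pi Mr$.
- There are integrals of $\pm\omega(Y-Z)$ over the two segments $\{\operatorname{Re}w=0,\ r\le|w|\le r_0\}$ and over the part of $\partial Q$ where $\operatorname{Re}w\ge0$. On these paths $|\omega|\le2$ and $\operatorname{dist}(\lambda,K)\ge r$. By (2.8) they contribute at most $Ce(r)$.

Since $|\oint_{\partial Q}(\omega-1)Y\,d\lambda|\le Cr^2$, we have (2.4). The last assertion follows by integrating (2.3) over $\partial Q$ and using Fubini's theorem and Cauchy's formula. □

To return to the variable $\nu$, let $D$ and $\partial D$ be the preimages of $Q$ and $\partial Q$. As $r_0\to0$ the set $D$ shrinks to $\Sigma_1$. We fix $r_0$ so small that $D\setminus\Sigma_1\subset\Omega$. A function $f$ on $D$, or on $D\setminus\Sigma_1$, splits into even and odd parts:

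$$f(\nu_1+\zeta)=f^0(\lambda)+\zeta f^1(\lambda),\qquad\lambda=-\zeta^2 .$$

On $\partial Q$ we have $|f^0|+|f^1|\le C\max_{\partial D}|f|$. If $f$ is holomorphic on $D$, then $f^0,f^1$ are holomorphic on $Q$, and this bound holds throughout $Q$.

For a bounded measurable function $\phi$ on $[0,P]$ we will consider the following conditions:

(2.9)

- *(i)* $g,h$ are measurable on $D\times[0,P]$ and holomorphic in $\nu$, with $|g|\le C|\phi(p)|$ and $|h|\le H(p)|\phi(p)|$ for some $H\in L^1(0,P)$;
- *(ii)* $|g(\nu_1+i\gamma_1(p),p)|\ge c\,|\phi(p)|$;
- *(iii)* $Y$ solves (2.3) for $\nu\in D\setminus\Sigma_1$, and $Y(\cdot,P)$ is holomorphic on $D$.

Since $\kappa_1$ is even in $\zeta$, Lemma 1 applies to both $(Y^0,g^0,h^0)$ and $(Y^1,g^1,h^1)$. Denote the resulting functions by $\Lambda^0,G^0$ and $\Lambda^1,G^1$.

**Lemma 2:** *Assume (2.1), (2.9). Then*

$$|\phi(p)|\le C\Big[\,|G^0(p)|+|G^1(p)|+\max_{\partial D}|Y(\cdot,0)|+\int_0^p(1+H)|\phi|\,dt\Big]. \tag{2.10}$$

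*In particular, if $Y(\cdot,0)=0$ then $\phi=0$ a.e.*

PROOF: By (2.9)*(ii)* and (2.5),

$$c|\phi(p)|\le|g^0(s(p),p)|+\gamma_1(p)\,|g^1(s(p),p)|\le C\Big[|G^0(p)|+|G^1(p)|+\max_{\partial D}|Y(\cdot,p)|\Big].$$

On $\partial D$ the coefficient $\kappa_1$ is bounded. Estimating the last term by (2.7) and (2.9)*(i)* therefore gives (2.10).

If $Y(\cdot,0)=0$, letting $r\to0$ in (2.4) gives $\Lambda^0=\Lambda^1=0$. As $a_1>0$ a.e., we get $G^0=G^1=0$ a.e. Gronwall's inequality applied to (2.10) then gives $\phi=0$ a.e. □

Condition (2.9)*(ii)* will come from a simple property of the Planck function. If $\operatorname{Re}\nu=\nu_1$, then $|e^{\nu/\theta}-e^{\nu/\tilde\theta}|\ge|e^{\nu_1/\theta}-e^{\nu_1/\tilde\theta}|$. Consequently

$$|B(\nu,\theta)-B(\nu,\tilde\theta)|\ge c\,|\theta-\tilde\theta|\qquad(\nu\in\Sigma_1) \tag{2.11}$$

for $\theta,\tilde\theta$ in any compact subset of $(0,\infty)$.

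**Theorem 1:** *Let $\kappa$ be given and satisfy (2.1). If $(T,T_S)$ and $(\tilde T,\tilde T_S)$ produce the same radiance on $W$, then $T=\tilde T$ a.e. and $T_S=\tilde T_S$.*

PROOF: Write $B$ and $\tilde B$ for $B(\nu,T(p))$ and $B(\nu,\tilde T(p))$. Let $E:=\exp[-\int_0^p(\kappa-\kappa_1)\,dt]$. This is holomorphic on $D$, and $E$, $1/E$, $E'$ are bounded there. From (2.2),

$$(EU)'=\kappa_1E\,(U-B)+E'B . \tag{2.12}$$

Subtracting the same identity for $\tilde U$ shows that (2.3) holds with

$$Y:=E(U-\tilde U),\qquad g:=E(B-\tilde B),\qquad h:=E'(B-\tilde B). \tag{2.13}$$

By (2.11) we have (2.9) with $\phi:=T-\tilde T$ and constant $H$. Since $Y(\cdot,0)=I-\tilde I=0$, Lemma 2 gives $T=\tilde T$ a.e. Then (1.1) gives $T_S=\tilde T_S$. □

For stability we take $T_S=T(P)$, write $F(T):=I|_W\in L^2(W)$, and assume that the first line is pressure-broadened with abundance bounded above and below:

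$$\gamma_1(p)=c_1p\quad(c_1>0),\qquad cp\le a_1(p)\le Cp . \tag{2.14}$$

**Theorem 2:** *Assume (2.1), (2.14). For $0<T_-<T_+$ and $M_0>0$ let*

$$\mathcal K:=\{T\in H^1(0,P):T_-\le T\le T_+,\ \|T'\|_{L^2}\le M_0\}.$$

*If $T,\tilde T\in\mathcal K$ and $\|F(T)-F(\tilde T)\|\le\varepsilon$ with $0<\varepsilon\le1/2$, then*

$$\|T-\tilde T\|_\infty\le C\,|\log\varepsilon|^{-1/6},$$

*where $C$ depends only on $\kappa$, $W$ and $\mathcal K$. The estimate is false if $1/6$ is replaced by any number greater than $1$.*

PROOF: We may suppose that $L:=|\log\varepsilon|$ is large. We first carry the smallness of $f:=I-\tilde I$ from $W$ towards $\Sigma_1$.

Let $\Gamma:=\gamma_1(P)$ and consider the ellipses

$$\mathcal E_t:=\{\nu_1+i\Gamma\cosh(t+i\vartheta):\vartheta\in\mathbf R\}.$$

Fix $t_0\in(0,1)$ with $\mathcal E_t\subset\Omega$ for $0<t\le t_0$, and take $D$ inside $\mathcal E_{t_0}$. On $\mathcal E_t$ we have $\lambda=\frac12\Gamma^2[1+\cosh(2t+2i\vartheta)]$, whence

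$$ct^2\le\operatorname{dist}(\lambda,K)\le Ct . \tag{2.15}$$

By (2.14), $a_1\,dp\le C\,ds$. Thus on $\mathcal E_t$,

$$\int_0^P|\kappa|\,dp\le C+C\int_K\frac{ds}{|s-\lambda|}\le C+C\log\frac1t ,$$

and (1.1) gives $|f|\le Ct^{-C}$ there.

On compact subsets of $\Omega$, both $f$ and $df/d\nu$ are bounded uniformly over $\mathcal K$. Hence $|f|\le C\varepsilon^{2/3}$ on $W$, and the two-constants theorem gives $|f|\le C\varepsilon^c$ on $\mathcal E_{t_0}$. By Hadamard's three circles theorem, $\log\max_{\mathcal E_t}|f|$ is convex in $t$. Using the three values $t/2,t,t_0$ we find $|f|\le Ct^{-C}\varepsilon^{ct}$ on $\mathcal E_t$. With (2.15) this gives

$$|f(\nu)|\le Cr^{-C}e^{-crL}\qquad(\nu\in D,\ \operatorname{dist}(\lambda,K)\ge r).$$

A bound of the same form holds for $f^0$ and $f^1$, since $|\zeta|\ge r^{1/2}$ at these points. Choose $r:=L^{-5/6}$. For large $L$ all these bounds are at most $r$. With the notation (2.13), Lemma 1 now gives

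$$|\Lambda^0|+|\Lambda^1|\le Cr,\qquad\max_{\partial D}|Y(\cdot,0)|\le r .$$

As functions of $p$, the term $g$ is Hölder continuous of order $1/2$ uniformly on $D$, and $Y$ is Lipschitz uniformly on $\partial D$. Also $s$ is Lipschitz. By (2.5) and Cauchy's estimates, $G^0$ and $G^1$ are therefore Hölder continuous of order $1/2$, uniformly over $\mathcal K$. Let $J\subset[0,P]$ be an interval containing $p$. Then $\int_Ja_1\ge c|J|^2$, while for $l=0,1$ the relation $(\Lambda^l)'=a_1G^l$ gives $|\int_Ja_1G^l|\le Cr$. Hence

$$|G^l(p)|\le C\big(|J|^{1/2}+r|J|^{-2}\big).$$

Taking $|J|=r^{2/5}$ gives $|G^l|\le Cr^{1/5}=CL^{-1/6}$. The estimate follows from (2.10) and Gronwall's inequality.

For the last assertion, let $T_0:=(T_-+T_+)/2$. Let $\psi$ range over the sphere $\|\psi'\|_{L^2}=b$ in the span of $\sin(l\pi p/P)$, $1\le l\le n+1$. Here $b>0$ is independent of $n$ and so small that $T_0\pm\psi\in\mathcal K$. The map

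$$\psi\mapsto F(T_0+\psi)-F(T_0-\psi)$$

is odd and continuous. By the Borsuk–Ulam theorem, one of its values is orthogonal to all polynomials of degree less than $n$. Its values are holomorphic and uniformly bounded in a fixed neighbourhood of $W$, so Bernstein's approximation theorem shows that this value has norm at most $Ce^{-cn}$. On the other hand, $\|\psi\|_\infty\ge c/n$. □

## 3 Uniqueness for Unknown Composition

We now use the standard dependence of the lines on the state of the air:

$$\gamma_j(p):=c_j\,p\,T(p)^{-n_j},\qquad a_j(p):=\pi^{-1}q_j(p)\,S_j(T(p))\,\gamma_j(p).$$

The spectroscopic data are known. They consist of the centres $\nu_j$, as in (2.1)*(i)*, constants $c_j>0$ and $0\le n_j<1$, and positive continuous line strengths $S_j(\cdot)$. The function $q_j$ is the abundance of the gas responsible for the $j$-th line; we need not know which lines belong to the same gas.

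An *atmosphere* is a tuple $(P,T_S,T,q_1,\dots,q_N)$ with $P,T_S>0$. Our assumptions are:

(3.1)

- *(i)* $T$ is positive and absolutely continuous on $[0,P]$, and $p/T(p)$ is nondecreasing;
- *(ii)* each $q_j$ is bounded, measurable and non-negative, and $q_1>0$ a.e.;
- *(iii)* $T(p)\ne T_S$ for almost every $p$.

By the ideal gas law, *(i)* says that density does not increase with height. It gives $pT'\le T$, so that

$$\gamma_j'=c_jT^{-n_j}(1-n_j\,pT'/T)\ge c>0\quad\text{a.e.} \tag{3.2}$$

In particular (2.1) holds. Condition *(iii)* allows $T_S=T(P)$, and it allows isothermal layers at other temperatures. It cannot simply be omitted: by (2.2), a bottom layer at temperature $T_S$ has no effect on $I$, whatever its depth and composition.

The first step is to isolate the contribution of the surface. For $\theta>0$ put

$$A_\theta(\nu):=\int_{\{T=\theta\}}\kappa\,e^{-\chi}\,dp+\mathbf 1_{\{\theta=T_S\}}\,e^{-\chi(\nu,P)} .$$

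For large $R$, the function $\kappa$ is holomorphic on $|\nu|\ge R$ and is $O(|\nu|^{-2})$ uniformly in $p$. Thus $A_\theta$ is holomorphic there, including at infinity, and

$$A_\theta(\infty)=\mathbf 1_{\{\theta=T_S\}},\qquad\sum_\theta\ \sup_{|\nu|\ge R}|A_\theta|<\infty . \tag{3.3}$$

**Lemma 3:** *If two atmospheres satisfying (3.1)(i),(ii) have the same radiance on $W$, then $A_\theta=\tilde A_\theta$ for every $\theta$.*

PROOF: Take $R$ large enough for both atmospheres. By analytic continuation, $I=\tilde I$ at $\nu=x+iy$ for $x>0$, $y>R$. We have

$$\left|\frac{x}{e^{\nu/\theta}-1}\right|\le\frac{x}{e^{x/\theta}-1}\le\theta .$$

As $x\downarrow0$, the quotient on the left tends to $\theta$ if $y\in2\pi\theta\mathbf Z$, and to $0$ otherwise. Put $d_\theta:=\theta(A_\theta-\tilde A_\theta)$. Dominated convergence, applied to $x\nu^{-3}(I-\tilde I)$, gives

$$\sum_{n\ge1}d_{y/(2\pi n)}(iy)=0\qquad(y>R). \tag{3.4}$$

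The sum is finite, because $d_\theta=0$ for $\theta$ outside a compact subset of $(0,\infty)$.

Suppose that not all $d_\theta$ vanish. Let $m\ge0$ be the least of their orders of vanishing at infinity, and let $\Theta$ be the set of $\theta$ for which this order is attained. Since $\inf\Theta>0$, we may choose $\theta_0\in\Theta$ with $\theta_0<2\inf\Theta$. With $M_\theta:=\sup_{|\nu|\ge R}|d_\theta|$, the maximum principle gives $|\nu^md_\theta(\nu)|\le R^mM_\theta$ for all $\theta$ and $|\nu|\ge R$.

In (3.4) take $y=2\pi\ell\theta_0$ with $\ell$ prime, multiply by $(iy)^m$, and let $\ell\to\infty$. There are three kinds of terms.

- The term $n=\ell$ tends to a nonzero limit, as $\theta_0\in\Theta$.
- The terms $n=2\ell,3\ell,\dots$ have indices $\theta_0/2,\theta_0/3,\dots$. These give a fixed finite set of nonzero functions, each vanishing to order greater than $m$. Their sum tends to $0$.
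- The remaining terms have indices in $\Theta_\ell:=\{\ell\theta_0/n:\ell\nmid n\}$. Each $\ell/n$ is in lowest terms, so these sets are disjoint for distinct primes. By (3.3), $R^m\sum_{\theta\in\Theta_\ell}M_\theta\to0$.

This contradicts (3.4). □

**Theorem 3:** *Suppose two atmospheres satisfy (3.1) and have the same radiance on $W$. Then $P=\tilde P$, $T_S=\tilde T_S$, $T=\tilde T$, and $q_j=\tilde q_j$ a.e. for $j=1,\dots,N$.*

PROOF: We first recover the distribution of each absorber with respect to line width. Lemma 3 and (3.3) give $T_S=\tilde T_S$. By (3.1)*(iii)*, the identity $A_{T_S}=\tilde A_{T_S}$ reads $e^{-\chi(\nu,P)}=e^{-\tilde\chi(\nu,\tilde P)}$. Both exponents vanish at infinity, so they are equal.

Let $\mu_j$ be the image of the measure $a_j\,dp$ under $\gamma_j$, and define $\tilde\mu_j$ likewise. We have shown that

$$\sum_{j=1}^N\int\frac{d(\mu_j-\tilde\mu_j)(t)}{(\nu-\nu_j)^2+t^2}=0$$

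near infinity. The $j$-th term is holomorphic off a segment of the line $\operatorname{Re}\nu=\nu_j$. These segments are disjoint, so each term extends to an entire function. It vanishes at infinity and hence is zero. Expanding in powers of $(\nu-\nu_j)^{-1}$ shows that all even moments of $\mu_j-\tilde\mu_j$ vanish. The measures have compact support in $[0,\infty)$, so

$$\mu_j=\tilde\mu_j\qquad(j=1,\dots,N). \tag{3.5}$$

This does not yet identify $\kappa$, since the relation between width and pressure involves the unknown temperature. We therefore match levels by the width of the first line. The support of $\mu_1$ is $[0,\gamma_1(P)]$, so $\gamma_1(P)=\tilde\gamma_1(\tilde P)$. By (3.2),

$$\sigma:=\tilde\gamma_1^{-1}\circ\gamma_1:[0,P]\to[0,\tilde P]$$

is an increasing absolutely continuous bijection. A hat will denote a quantity of the second atmosphere composed with $\sigma$. Thus $\hat T:=\tilde T\circ\sigma$ is absolutely continuous, and $\hat\gamma_1=\gamma_1$ gives

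$$\sigma(p)=p\,(\hat T/T)^{n_1},\qquad\hat\gamma_j=\gamma_j\,(\hat T/T)^{n_1-n_j}. \tag{3.6}$$

With $\phi:=T-\hat T$ it follows that $|\gamma_j-\hat\gamma_j|\le C|\phi|$.

By (3.5), the factors $E$ from the proof of Theorem 1 are

$$E=\exp\Big[-\sum_{j\ge2}\int_0^{\gamma_j(p)}\frac{d\mu_j(t)}{(\nu-\nu_j)^2+t^2}\Big],\qquad \hat E=\exp\Big[-\sum_{j\ge2}\int_0^{\hat\gamma_j(p)}\frac{d\mu_j(t)}{(\nu-\nu_j)^2+t^2}\Big].$$

Each $\mu_j$ has bounded density by (3.2), and the integrands are bounded on its support for $\nu\in D$. Hence

$$|E-\hat E|\le C\,|\phi(p)|\qquad(\nu\in D). \tag{3.7}$$

For the first line, (3.5) and $\hat\gamma_1=\gamma_1$ give $\int_0^{\sigma(p)}\tilde\kappa_1=\int_0^p\kappa_1$. After the change of variable, the second atmosphere therefore satisfies (2.12) with the *same* coefficient $\kappa_1$:

$$(\hat E\hat U)'=\kappa_1\hat E\,(\hat U-\hat B)+\hat E'\hat B .$$

We have no bound for $E'-\hat E'$ in terms of $|\phi|$, so we choose a combination in which this difference does not occur. The two equations give

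$$\begin{aligned}[E(U-\hat B)]'&=\kappa_1E\,(U-B)+E'(B-\hat B)-E\hat B',\\ [\hat E(\hat U-\hat B)]'&=\kappa_1\hat E\,(\hat U-\hat B)-\hat E\hat B'.\end{aligned}$$

Thus $Y:=E(U-\hat B)-\hat E(\hat U-\hat B)$ solves (2.3) with

$$g:=E\,(B-\hat B),\qquad h:=E'(B-\hat B)-(E-\hat E)\,\hat B' .$$

By (3.7), condition (2.9)*(i)* holds with $H=C(1+|\hat T'|)\in L^1$. Condition (2.9)*(ii)* follows from (2.11). At $p=P$ we have $Y=(E-\hat E)[B(\nu,T_S)-\hat B]$, which is holomorphic on $D$, so (2.9)*(iii)* holds too. At $p=0$ we have $E=\hat E=1$ and $Y=I-\tilde I=0$.

Lemma 2 gives $\phi=0$ a.e., hence everywhere by continuity. By (3.6), $\sigma$ is the identity. Therefore $P=\tilde P$, $T=\tilde T$ and $\gamma_j=\tilde\gamma_j$. Finally, (3.5) gives $\int_0^pa_j=\int_0^p\tilde a_j$ for all $p$, so $q_j=\tilde q_j$ a.e. □

On a narrow window it is customary to replace $B(\nu,\cdot)$ in (1.1) by $B(\nu_1,\cdot)$. Call the result the *frozen* radiance. This approximation can change the answer to (1.3)*(ii)*.

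**Theorem 4:** *Let $N=1$ and $n_1=0$, and let $S_1$ be constant. Given $P>0$ and a constant abundance $q>0$, there is an atmosphere satisfying (3.1) with the following property. For every constant $\tilde q>q$, some atmosphere satisfying (3.1), with abundance $\tilde q$ and a different temperature profile, has the same frozen radiance at all real $\nu\ne\nu_1$.*

PROOF: Put $\eta:=qS_1/(2\pi c_1)$ and $\zeta:=\nu-\nu_1$. Integration gives the classical formula $e^{-\chi}=(1+c_1^2p^2/\zeta^2)^{-\eta}$.

Let $X$ be a standard exponential random variable, and let $X_\eta$ be an independent gamma variable of shape $\eta$ and scale $1$. Then $\Pr(X/X_\eta>z)=(1+z)^{-\eta}$. If $T_S=T(P)$ and $b(p):=B(\nu_1,T(\min\{p,P\}))$, the frozen radiance is therefore

$$\mathbf E\ b\big(c_1^{-1}|\zeta|\sqrt{X/X_\eta}\,\big).$$

For $\tilde\eta>\eta$, the variable $X_\eta$ has the law of $VX_{\tilde\eta}$, where $V$ is an independent beta variable with parameters $(\eta,\tilde\eta-\eta)$. Hence the frozen radiance is unchanged when $(\eta,b)$ is replaced by $(\tilde\eta,\tilde b)$, with

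$$\tilde b(p):=\mathbf E\ b(p/\sqrt V).$$

Choose $b(p):=1+\beta\min\{p,P\}$ with $\beta>0$. Then $\tilde b$ is continuous, concave, and strictly increasing on $[0,P]$. It exceeds $b$ on $(0,P)$ and equals $b$ elsewhere. Concavity gives $p\tilde b'\le\beta P$. Inverting $B(\nu_1,\cdot)$ defines distinct, strictly increasing, absolutely continuous profiles $T$ and $\tilde T$. If $\beta$ is small, independently of $\tilde q$, then $pT'\le T$ and $p\tilde T'\le\tilde T$. Both atmospheres then satisfy (3.1). □

## 4 An Application to Regularization

We use the following special case of [14, Theorem 4]. Let $\mathcal D$ be a weakly sequentially closed subset of a Hilbert space $\mathcal X$, and let $F:\mathcal D\to L^2(W)$ take weakly convergent sequences to norm convergent ones, preserving limits. Fix $x_0\in\mathcal X$ and $\bar x\in\mathcal D$. Suppose $x_k\in\mathcal D$ satisfies

$$\|F(x_k)-y_k\|^2+\alpha_k\|x_k-x_0\|^2\le\inf_{x\in\mathcal D}\big[\|F(x)-y_k\|^2+\alpha_k\|x-x_0\|^2\big]+\delta_k, \tag{4.1}$$

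where $\alpha_k,\delta_k>0$ and

$$\alpha_k\to0,\qquad\big(\|y_k-F(\bar x)\|^2+\delta_k\big)/\alpha_k\to0 . \tag{4.2}$$

*If $\bar x$ is the only solution in $\mathcal D$ of $F(x)=F(\bar x)$*, then $x_k\to\bar x$ in norm.

We fix $P$, take $T_S=T(P)$, and let $F$ assign to the unknown its radiance on $W$. There are three settings, of which the first two correspond to those of [14, §4].

**(a)** The opacity is given and satisfies (2.1). Here $\mathcal X=H^1(0,P)$ and $\mathcal D=\{T:T_-\le T\le T_+\}$, with $0<T_-<T_+$.

**(b)** The opacity is as in (a), and a tropopause is modelled by

$$T(p)=u(p)+m\max\{\tau-p,0\}.$$

The unknown is $(u,m,\tau)\in H^2(0,P)\times\mathbf R^2$, subject to $0\le\tau\le P$ and $T_-\le T\le T_+$. The true profile has $\bar m\ne0$ and $0<\bar\tau<P$.

**(c)** The opacity is as in Section 3, and the unknown is $(T,q_1,\dots,q_N)\in H^1\times(L^2)^N$. With fixed positive constants $T_-,\beta,q_\pm$, the constraints are that $p/T$ be nondecreasing and that

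$$T_-\le T(p)\le T(P)-\beta(P-p),\qquad0\le q_j\le q_+,\qquad q_1\ge q_- .$$

**Theorem 5:** *In each of (a), (b), (c), any sequence satisfying (4.1), (4.2) converges in norm to $\bar x$. In (a) and (b), if (2.14) also holds, then*

$$\|T_k-\bar T\|_\infty=O(|\log\alpha_k|^{-1/6}),$$

*and in (b) the same bound holds for $|\tau_k-\bar\tau|$.*

PROOF: In each setting, weak convergence of the unknown gives uniform convergence of $T$. The constraints on the $q_j$ are closed and convex. Thus $\mathcal D$ is weakly sequentially closed.

Along a weakly convergent sequence in $\mathcal D$, and for fixed $\nu\in W$, the functions $\kappa(\nu,\cdot)$ are uniformly bounded and converge weakly. Hence $\chi(\nu,\cdot)$ converges uniformly, and (1.1) converges boundedly on $W$. This is the required continuity of $F$.

Uniqueness follows from Theorem 1 in (a) and from Theorem 3 in (c). In (b), Theorem 1 determines $\bar T$, and the single jump of $\bar T'$ then determines $\bar\tau$, $\bar m$ and $\bar u$. This proves convergence.

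Comparison with $\bar x$ in (4.1) gives $\|F(x_k)-F(\bar x)\|\le C\alpha_k^{1/2}$. As the $T_k$ are bounded in $H^1$, Theorem 2 gives the first rate.

In (b) put $d_k:=|\tau_k-\bar\tau|$, which tends to $0$. Take centred second differences at $\bar\tau$ with step $d_k$. The kink term of $\bar T$ contributes $\bar md_k$. That of $T_k$ contributes nothing, being affine on $[\bar\tau-d_k,\bar\tau+d_k]$. The functions $\bar u$ and $u_k$ are bounded in $H^2$ and contribute $O(d_k^{3/2})$. Thus

$$|\bar m|\,d_k\le4\|T_k-\bar T\|_\infty+Cd_k^{3/2},$$

and the last term can be absorbed for large $k$. □

Several matters remain open. Theorem 2 places the best stability exponent between $1/6$ and $1$, and we have no quantitative version of Theorem 3. The proofs also use the poles of the Lorentz profile, so they do not cover Doppler-broadened (Voigt) lines, whose profiles are entire functions of $\nu$.
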